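\documentclass[a4paper,cleveref,autoref,USenglish]{lipics-v2021}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\Pbasic}{\Pi_{\mathrm{basic}}}
\newcommand{\Ptrip}{\Pi_{\mathrm{trip}}}

\title{Fiat-Denominated Loans without Arbiters or Oracles: Tight Message Bounds for Small-Step Exchange Rates}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Fiat-Denominated Loans without Arbiters or Oracles}
\authorrunning{Claude}
\Copyright{Claude}
\hideLIPIcs
\nolinenumbers
\ccsdesc[500]{Applied computing~Electronic commerce}
\keywords{Blockchains, Loans, Oracles, Fair exchange, Message complexity, Martingales}

\begin{document}
\maketitle

\begin{abstract}
A blockchain sees neither exchange rates nor bank transfers, so fiat loans backed by a cryptocurrency usually rely on an arbiter or a price oracle.
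We determine how much interaction it takes to do without both.
Our model is synchronous and has ideal commitments.
Both parties observe an exchange rate that starts at $1$, is a martingale with steps of size at most $\eps/2$, and has constant variance over the loan term.
An honest party facing an arbitrary counterparty, which may end the loan early, must lose at most $\eps$ coins in expectation and at most $K$ in the worst case.
For $\eps\le K\le1$, we show that $\Theta(1/(K\eps))$ expected messages are necessary and sufficient.
For constant $K$, this is quadratically fewer than the $\Theta(1/\eps^2)$ messages of ordinary margin calls, which we show to be optimal among protocols with a public message schedule.
Our protocol gives each party a secret random set of rate histories at which it must speak, so that its silence serves as evidence in a dispute.
It destroys no coins, and if an honest arbiter holds bonds totaling $4\eps$, honest play is the outcome of a subgame perfect equilibrium.
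\end{abstract}

\section{Introduction}

Holders of a cryptocurrency often want to borrow fiat money without selling their coins.
A smart contract can hold the coins as collateral, but it cannot tell how to divide them.
The right division depends on the exchange rate and on whether the fiat was paid, and neither fact is recorded on the blockchain.
The borrower and the lender know both facts, and each gains by misreporting them.

\smallskip{\em Current approaches to the missing information.}
There are three common ways to supply it.
\begin{description}
\item[Oracles:] a third party posts the exchange rate, and the contract believes it.
\item[Arbiters:] a third party handles the fiat and decides disputes over part or all of the collateral.
\item[Margin calls:] the two parties confirm a new division of the collateral after every small move of the rate. If they disagree, the last confirmed division applies.
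\end{description}
Only the third approach avoids trust, and it needs a lot of interaction.
A rate that behaves like a random walk makes about $1/\eps^2$ moves of size $\eps$ while traveling a unit distance.
Keeping the possible loss below $\eps$ in this way therefore takes about $1/\eps^2$ confirmations.

\subsection{Loans without a Trusted Party}

Hub\'a\v{c}ek, V\'aclavek, and Yeo~\cite{HVY} began the formal study of these loans, with the aim of trusting the arbiter as little as possible.
In their protocols, an honest arbiter handles the whole principal.
One protocol for fluctuating rates uses an oracle and lets the arbiter hold all excess collateral.
The other has no oracle and gives the arbiter only a small number of coins.
It requires both parties to watch the market, and the lender stops behaving honestly once the price has risen far enough.

Their work leads to two questions.
Can parties who watch the market dispense with the arbiter as well as the oracle, even if one of them is malicious?
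If so, how often must they act?
When the rate moves in small steps, margin calls combined with payment in installments answer the first question, and it is natural to expect their cost to be unavoidable.
After a long silence the parties can give the contract two equally plausible accounts of the rate, and the contract cannot tell which one is true.
We show that it can nevertheless pay almost the right amount on average.

\subsection{Our Results}

We scale the units so that the principal is initially worth one coin, and we write $V$ for the variance of its value in coins at the end of the loan.
A protocol is \emph{$(\eps,K)$-secure} if an honest party loses at most $\eps$ coins in expectation and at most $K\ge\eps$ coins in every execution.
Losses are measured at the market rate when the loan closes, so a cheater may end the loan early but gains little by doing so.
We assume synchronous communication and a commonly observed martingale rate with steps of size at most $\eps/2$.

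Our main protocol $\Ptrip$ uses a contract with ideal commitments, and no arbiter or oracle.
It is $(\eps,K)$-secure and sends
\[
O\!\left(\frac1\eps+\frac{V}{K\eps}\right)
\]
messages in expectation, including all fiat transfers (\Cref{thm:upper}).
The protocol does not depend on the distribution of the rate.

\Cref{thm:lower} gives a lower bound for all protocols, including those that destroy coins, use a trusted setup, or keep secret state in the contract.
It matches the upper bound for \emph{every} such rate process in which the remaining variance stays within a constant factor of $V$.
This includes every process with $V=\Omega(1)$.
For these processes and $K\le1$, the optimal number $N$ of messages satisfies
\[
N\cdot K\cdot\eps=\Theta(1).
\]
At $K=\eps$, margin calls are optimal.
At constant $K$, the optimum is $\Theta(1/\eps)$, which is already the cost of handing over the principal.
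Thus a fluctuating rate increases the cost of a loan without trust by only a constant factor.
The saving depends on keeping the \emph{timing} of messages secret: with a public schedule, $\Omega(1/\eps^2)$ messages are needed for every $K$, however long the messages are.

The idea behind $\Ptrip$ is that each party commits to a secret random set of rate histories, its \emph{tripwires}, and must speak when the real history reaches one.
An invented history crosses the honest party's tripwires with a known probability.
The contract attaches a wager to such a crossing, sized to cancel the invented movement in expectation.
The real history crosses a tripwire of the cheater only if the cheater kept quiet when it should have spoken.
In that case the wager is on a move of the rate that the cheater had not yet seen, so it is fair.

Finally, we return to the rational setting of~\cite{HVY}.
Under the same assumptions, an honest arbiter who can verify rates and payments, holds $4\eps$ coins, and handles no fiat makes honest play an exact equilibrium at every price level (\Cref{thm:spe}).

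\subsection{Related Work}

Our loan setting comes from~\cite{HVY}.
Atomic Loans~\cite{AtomicLoans} and Wrapless~\cite{Wrapless} study loans of assets that live on a blockchain, where repayment can be verified.
Schwartzbach~\cite{Schwartzbach} and Goharshady~\cite{Goharshady} study the role of arbiters in exchanges that a blockchain cannot observe.
Dividing such an exchange into installments is classical; see Sandholm and Lesser~\cite{SL}.
Replacing an oracle by repeated settlement appears in Liu's floating-margin swaptions~\cite{Liu}, Robinson's Rainbow Network~\cite{Rainbow}, and Stable Channels~\cite{Stable}.
Our basic protocol combines these two known ideas, and we include it as a baseline.

Our bounds resemble those for $n$-round coin tossing.
Cleve~\cite{Cleve} proved that a bias of $\Omega(1/n)$ is unavoidable, and Cleve and Impagliazzo~\cite{CI} proved an $\Omega(1/\sqrt n)$ bound in an information-theoretic model.
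Moran, Naor, and Segev~\cite{MNS} attained $O(1/n)$ by hiding the decisive round.
Their method does not apply directly here, since the outcome of a loan is set by a public market whose progress cannot be hidden.

Conveying information by silence goes back to Lamport~\cite{Lamport} and was studied systematically by Goren and Moses~\cite{GM}.
Our wagers use inverse-probability weighting, as in the Horvitz--Thompson estimator~\cite{HT} and in lottery micropayments~\cite{Rivest}.
Our lower bounds splice two executions, in the manner of~\cite{Cleve,FLM}.
To our knowledge, the tripwire construction and the trade-off between $N$, $K$, and $\eps$ are new.

\subsection{Glossary}

\begin{description}
\item[Principal:] The fiat amount that is lent. It is our unit of fiat.
\item[Rate:] The number of coins that the principal is worth. It rises when the coin's price falls.
\item[Balance:] The net number of coins that the contract currently assigns to the lender.
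\item[Tick:] A step at which the rate has moved by at least $\eps/2$ since the previous tick or update of the balance.
\item[Tripwire:] A sequence of ticks after which a party is obliged to contact the contract.
\item[$\eps$ and $K$:] The bounds on an honest party's expected and worst-case loss.
\end{description}

\section{Model}\label{sec:model}

\smallskip{\em Notation.}
Time proceeds in steps $0,1,\dots,T$, where $T\ge1$ is the maturity.
The rate $r_t$ lies in a finite set $\mathcal R$ of positive numbers, and $r_0=1$.
We fix $0<\eps\le1$ and $K\ge\eps$.
We write $z^+=\max\{z,0\}$ and $\E[Z;A]=\E[Z\one_A]$.

\smallskip{\em Loan setting and assumptions.}
The loan has thresholds $0\le a<1<b\le2$.
It is due at the first step $\theta$ with $r_\theta\notin(a,b)$, or at $\theta=T$ if there is no such step.
Reaching $b$ causes liquidation.
Reaching $a$ causes early repayment, which is disabled by setting $a=0$.
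We ignore interest and fees.
Let $V=\E[(r_\theta-1)^2]$ and suppose that $V>0$.
We make three assumptions.
\begin{description}
\item[(A1) Martingale rate:] $\E[r_t\mid r_0,\dots,r_{t-1}]=r_{t-1}$ for $1\le t\le T$.
\item[(A2) Small steps:] $|r_t-r_{t-1}|\le\eps/2$ for $1\le t\le\theta$.
\item[(A3) Synchrony:] Both parties learn $r_t$ at the start of step $t$, and no earlier. They then take a bounded number of alternating turns, fixed by the protocol. Messages and fiat transfers arrive before the next turn.
\end{description}
Assumption (A1) expresses in coins the assumption of~\cite{HVY} that the price $p_t=1/r_t$ has no expected drift.
Indeed, suppose that $p$ is a martingale and reweight each path by $p_T$.
Then $r$ is a martingale under the new measure, and the expected size of a payment in coins equals its expected fiat value under the old measure.

For the lower bound, let $\Lambda$ be the largest value of $\E[(r_\theta-r_u)^2\mid r_0,\dots,r_u]$ over all possible histories with $u\le\theta$, and let $\kappa=\Lambda/V$.
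Since $0<r_\theta\le5/2$, we have $\Lambda\le2$, and hence $1\le\kappa\le2/V$.

\smallskip{\em Protocols.}
A protocol consists of a contract and a program for each party.
All three may keep secret state and use possibly correlated randomness, which is independent of the rates.
The contract knows the time and holds only coins.
It sees neither the rates nor the fiat transfers, which go directly between the parties.
It \emph{closes} at some step $c\le T$, and this ends the execution.
All amounts are bounded.

Let $X_L$ and $X_B$ be the net changes in the coin holdings of the lender and the borrower.
Coins may be destroyed but not created, so $X_L+X_B\le0$.
Let $D$ be the net amount of fiat sent from the lender to the borrower.
The parties' \emph{gains} are
\[
G_L=X_L-Dr_c\qquad\text{and}\qquad G_B=X_B+Dr_c .
\]
A \emph{message} is anything a party sends to the contract or to the other party, including a fiat transfer.
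The \emph{cost} $N$ of a protocol is the expected number of messages when both parties are honest.

\smallskip{\em Threat model.}
Either party may be a \emph{cheater}, which behaves arbitrarily and has unlimited computing power.
It cannot foresee the rate or read the secrets of the contract or the other party.

\begin{definition}\label{def:secure}
A protocol is \emph{$(\eps,K)$-secure} if the following hold.
\begin{enumerate}
\item If both parties are honest, the lender transfers a net amount of $1$ in step $0$, no fiat moves in steps $1,\dots,\theta-1$, and the contract closes in step $\theta$ with $G_L=G_B=0$.
\item Against every cheater, the gain $G$ of the honest party satisfies $\E[G]\ge-\eps$, and $G\ge-K$ with probability one.
\end{enumerate}
\end{definition}

A protocol has a \emph{public schedule} if, in honest executions, whether a message is sent in step $u$ depends only on $r_0,\dots,r_u$ and on the outputs up to step $u$ of a public random beacon.
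Fixed timetables and margin calls triggered by the rate are examples.

\smallskip{\em Game-theoretic notions.}
Restricting the parties to finite sets of actions that include the honest ones turns a protocol into a finite extensive-form game.
Nature chooses the rates, and the payoffs are the gains.
A strategy profile is a \emph{subgame perfect equilibrium} (SPE) if it is a Nash equilibrium in every subgame.

\section{Basic Protocol with Public Margin Calls}\label{sec:basic}

We first describe the baseline $\Pbasic$.
Its first and last phases are reused in the main protocol.

\subsection{Protocol Details}

The contract stores a balance $x$, initially $0$.
When it closes, it returns the deposits after moving $x$ coins from the borrower to the lender, so $X_L=x=-X_B$.
It closes at the end of step $T$ at the latest.
Let $J=\lceil2/\eps\rceil$.

\begin{description}
\item[Contract creation:]\hfill
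\begin{itemize}
\item The borrower deposits $\max\{2,b+K\}$ coins and the lender deposits $(K-a)^+$ coins.
\item The following is repeated $J$ times. The borrower tells the contract to raise $x$ by $1/J$, and the lender then sends $1/J$ in fiat.
\end{itemize}
\item[Margin calls:]\hfill
\begin{itemize}
\item In each step $t$ with $|r_t-x|\ge\eps/2$ or $t=\theta$, both parties post $r_t$.
\item If they post the same value and it is within $\eps$ of $x$, it becomes the new balance. Any other posting closes the contract with the old balance.
\item After an update with $x\notin(a,b)$ or $t=T$, the protocol moves to loan repayment.
\end{itemize}
\item[Loan repayment:]\hfill
\begin{itemize}
\item Let $z$ be the current balance. If $z\ge b$, the contract closes, which liquidates the loan.
\item Otherwise the following is repeated $J$ times. The borrower sends $1/J$ in fiat, and the lender then tells the contract to lower $x$ by $z/J$. The contract then closes.
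\end{itemize}
\end{description}

During creation and repayment, a party stops as soon as the other misses a move.
The contract closes with the current balance when a message it expects does not arrive.

\begin{remark}
If $K\le\min\{a,2-b\}$, the lender deposits nothing and the borrower deposits twice the value of the principal, as in~\cite{HVY}.
\end{remark}

\subsection{Protocol Security}

\begin{observation}\label{obs:install}
If the contract closes during creation or repayment, the gain of an honest party is at least $-\eps$.
It is at least $0$ unless the other party missed a move.
\end{observation}
\begin{proof}
Repayment starts from a balance that the honest party confirmed, so both phases exchange fiat for coins at the true rate.
Liquidation pays exactly the value of the principal.
In each installment the lender moves second and risks nothing.
The borrower risks one installment, which is worth at most $2/J\le\eps$ coins.
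\end{proof}

\begin{observation}\label{obs:ticks}
Let $\nu$ be the number of successive moves of the rate by at least $\eps/2$ up to step $\theta$.
Then $\E[\nu]\le4V/\eps^2$.
\end{observation}
\begin{proof}
Increments of a martingale between successive bounded stopping times are orthogonal.
Their squares therefore have expected sum $V$, and $\nu$ of these squares are at least $\eps^2/4$.
\end{proof}

By (A2), the balance stays within $\eps$ of the rate during the margin calls if one party is honest.
Hence $\Pbasic$ is $(\eps,\eps)$-secure.
It has a public schedule and cost $O(1/\eps+V/\eps^2)$.

Updating only at every $m$-th tick would divide the number of margin calls by $m$.
However, a cheater could then watch $m$ ticks and refuse the update if they went against it.
On a random walk this gains $\Omega(\eps\sqrt m)$.

\section{Protocol with Secret Tripwires}\label{sec:trip}

Our main protocol $\Ptrip$ updates the balance about once in $m$ ticks, yet a cheater can cancel only one of these ticks in expectation.
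Let $m$ be the largest power of two with $(5m-4)\eps\le K$, allowing $m=1$.
Then $m>K/(10\eps)$.
Let $W=4(m-1)\eps$.

\subsection{Protocol Details}

\smallskip{\em Epochs and histories.}
The loan term is divided into \emph{epochs}, each ending in a \emph{checkpoint}.
Suppose that an epoch starts in step $t_0$ with balance $v_0$.
Its $i$-th tick $t_i$ is the first step $t>t_{i-1}$ with $|r_t-v_{i-1}|\ge\eps/2$, and $v_i=r_{t_i}$.
The \emph{history} at this tick is
\[
w_i=\big((t_1,v_1),\dots,(t_i,v_i)\big).
\]

\smallskip{\em Keys.}
Encode all lists of at most $m$ pairs from $\{0,\dots,T\}\times\mathcal R$ as distinct elements of a binary field with at least $2m$ elements.
A \emph{key} is a polynomial $f$ of degree less than $2m$ over this field.
Its \emph{tripwires} are the lists $w$ for which the first $\log_2m$ bits of $f(w)$ are zero.
For a uniformly random key, given its values at fewer than $2m$ points, any other point is a tripwire with probability $1/m$.
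This is the usual construction of limited independence by interpolation~\cite{WC}.

Each party commits to one key per epoch, and we write $S_L$ and $S_B$ for the two sets of tripwires.
Commitments are ideal: the contract stores the key and reveals it when its owner opens it.
Honest parties choose independent uniform keys, while a cheater may choose any key.

\smallskip{\em Reports.}
The \emph{true report} in step $u$ lists the ticks $(t_1,v_1),\dots,(t_k,v_k)$ of the epoch that occurred \emph{strictly before} $u$, followed by $v_{k+1}=r_u$.
The contract accepts any report of this form with values in $\mathcal R$ such that
\[
0\le k<m,\qquad t_0<t_1<\dots<t_k<u,\qquad |v_{i+1}-v_i|\le\eps\quad(0\le i\le k).
\]
It ignores malformed messages.
The histories of a report are $w_1,\dots,w_k$.

For a report $\rho$, an index $0\le d\le k$, and a set $S$, let $\tau$ be the least $i$ with $d<i\le k$ and $w_i\in S$.
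Set $\tau=\infty$ if there is none.
The \emph{credit} of $\rho$ after $d$ is
\begin{equation}\label{eq:credit}
Y(\rho,d,S)=\sum_{i=d+1}^{\min\{\tau,k\}}\big(1-m\,\one[w_i\in S]\big)\,(v_{i+1}-v_i).
\end{equation}
The sum telescopes to
\begin{equation}\label{eq:telescope}
Y(\rho,d,S)=
\begin{cases}
v_{k+1}-v_{d+1}&\text{if }\tau=\infty,\\
v_{\tau+1}-v_{d+1}-m\,(v_{\tau+1}-v_\tau)&\text{otherwise.}
\end{cases}
\end{equation}
The term with the factor $m$ is the wager.

\begin{description}
\item[Contract creation:]\hfill

As in $\Pbasic$, with one further move: after the last installment, both parties commit to keys.
The first epoch then starts with $t_0=0$ and $v_0=1$.

\item[Checkpoints:]\hfill

A party calls a checkpoint in step $\theta$, at the $m$-th tick of an epoch, and at any tick whose history is one of its own tripwires.
It does so by posting the true report.
The contract allows either party to call one checkpoint in any step after $t_0$.
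The following then takes place within that step.
\begin{enumerate}
\item The other party posts its report. Call the two reports $\rho_L$ and $\rho_B$.
\item Once both reports are posted, each party sends one message that opens its key and commits to a new one.
\item (Default.) A party defaults if it misses one of these messages, or if a history of its \emph{own} report is one of its \emph{own} tripwires.
The contract then closes with $x=v_0+W$ if only the borrower defaults, $x=v_0-W$ if only the lender does, and $x=v_0$ if both do.
\item (Dispute.) Otherwise, suppose that the reports differ.
Let $d$ be the length of the longest common prefix of their lists of ticks.
The contract closes with
\begin{equation}\label{eq:dispute}
x=v_d+Y(\rho_L,d,S_B)+Y(\rho_B,d,S_L).
\end{equation}
\item (Agreement.) Otherwise the contract sets $x=v_{k+1}$.
If $x\in(a,b)$ and the step is not $T$, a new epoch starts.
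If not, the protocol moves to loan repayment.
\end{enumerate}

\item[Loan repayment:]\hfill

As in $\Pbasic$.
\end{description}

\subsection{Protocol Security}

The two forms of the credit explain rule~\eqref{eq:dispute}.
For an invented report, every term of~\eqref{eq:credit} has mean zero over the honest party's key.
For the true report, \eqref{eq:telescope} gives the real movement of the rate, apart from one increment and terms that have mean zero over the market.
Adding the two credits thus gives almost the right amount on average, whichever report is true.
The following theorem is proved in \Cref{app:upper}.

\begin{theorem}\label{thm:upper}
Assume (A1)--(A3) and ideal commitments.
Then $\Ptrip$ is $(\eps,K)$-secure, destroys no coins, and has cost
\[
N\le\frac{480\,V}{K\eps}+\frac8\eps+12 .
\]
\end{theorem}

\smallskip{\em Exact equilibrium.}
Since $G_L+G_B=0$, no unilateral deviation gains more than $\eps$ in expectation.
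An arbiter with small bonds removes this remaining incentive.
Say that a party commits a \emph{fault} if it omits an installment that is due or a message that the contract expects, posts a report other than the true one, or defaults.
In the \emph{bonded} version of $\Ptrip$, each party adds a bond of $2\eps$ coins to its deposit.
When the contract closes, the bonds go to an arbiter who can verify the rates and the fiat transfers.
If there was a fault, the first party to commit one forfeits its bond to the other.
Otherwise both bonds are returned.
The next theorem is proved in \Cref{app:spe}.

\begin{theorem}\label{thm:spe}
Assume (A1)--(A3) and ideal commitments, and consider the game induced by bonded $\Ptrip$ after the deposits are made.
If the arbiter is honest, the honest profile is a Nash equilibrium, and its outcome distribution is that of an SPE.
Every unilateral deviation that commits a fault with positive probability is strictly unprofitable.
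If the arbiter colludes with a cheater, the honest party loses at most $3\eps$ in expectation and at most $K+2\eps$ in the worst case.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

The results of this section apply to all protocols in the model of \Cref{sec:model} and are proved in \Cref{app:lower}.
The main tool relates the movement of the rate in a time window to the probability that anyone speaks in that window.

\begin{lemma}\label{lem:fork}
Assume (A1) and (A3), and let $s\le e\le\theta$ be stopping times of the rate.
Let $r'$ agree with $r$ up to step $s$ and then continue as a conditionally independent copy.
Let $t=\min\{e(r),e(r')\}$, and suppose that $|r_t-r'_t|\le\Gamma$ always.
For an $(\eps,K)$-secure protocol, let $\pi$ be the probability that an honest execution contains a message in a step strictly between $s$ and $e$.
Then
\[
\tfrac12\,\E|r_t-r'_t|\le2\eps+(K+\Gamma)\,\pi .
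\]
If the protocol has a public schedule, this holds with $K$ replaced by $0$.
\end{lemma}

A window in which the rate moves by a large multiple of $\eps$ must therefore contain a message with probability of order $\eps/K$.
There are about $V/\eps^2$ such windows.

\begin{theorem}\label{thm:lower}
Assume (A1)--(A3).
Every $(\eps,K)$-secure protocol has cost
\[
N=\Omega\!\left(\frac1\eps+\frac{V}{\kappa^2K\eps}\right).
\]
If it has a public schedule, then $N=\Omega\big(1/\eps+V/(\kappa^2\eps^2)\big)$ for every $K$.
The implied constants are absolute.
\end{theorem}

Together with \Cref{thm:upper} and the analysis of $\Pbasic$, this determines the optimal cost.

\begin{corollary}\label{cor:tight}
Assume (A1)--(A3), ideal commitments, and $\kappa=O(1)$; the last condition holds whenever $V=\Omega(1)$.
The least cost of an $(\eps,K)$-secure protocol is $\Theta\big(1/\eps+V/(K\eps)\big)$.
Among protocols with a public schedule, it is $\Theta(1/\eps+V/\eps^2)$.
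\end{corollary}

The lemma also shows that an averaged form of (A2) is necessary, whatever the number of messages.

\begin{corollary}\label{cor:jumps}
Assume (A1) and (A3).
If an $(\eps,K)$-secure protocol exists, then $\E[\,|r_{s+1}-r_s|;\,s<\theta\,]\le4\eps$ for every stopping time $s\le\theta$.
\end{corollary}
\begin{proof}
Apply \Cref{lem:fork} with $e=\min\{s+1,\theta\}$, so that $\pi=0$.
Averaging over $r'$ and using Jensen's inequality gives $\E|r_t-r_s|\le\E|r_t-r'_t|\le4\eps$.
\end{proof}

\section{Discussion and Extensions}

\subsection{Comparison of the Protocols}

We compare the protocols by the trust, the attention, and the interaction they require.
The protocols of~\cite{HVY} need an honest arbiter and are analyzed for rational parties.
In return, they need only a constant number of messages from the parties.
Both $\Pbasic$ and $\Ptrip$ need no third party and tolerate a malicious counterparty.
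Like the oracle-free protocol of~\cite{HVY}, they require both parties to watch the rate throughout the loan.

The choice between our two protocols depends on the parties' attitude to risk.
In $\Pbasic$, no execution costs an honest party more than $\eps$.
In $\Ptrip$, honest executions are exact, but a cheater can force an almost fair lottery with stakes up to $K$.
Under the assumptions of \Cref{cor:tight}, stakes of this order are necessary to reduce the $V/\eps^2$ term by a factor of $K/\eps$.
We have not optimized the constants.

\subsection{Extensions and Limitations}

\smallskip{\em Rates with drift.}
A wager multiplies one increment by $m$, so one might fear that a slight trend would break the protocol.
The next proposition, proved in \Cref{app:drift}, shows that a drift of the order of the variance has only a mild effect.

\begin{proposition}\label{prop:drift}
Assume (A2), (A3), and ideal commitments.
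In place of (A1), suppose that for some $0\le\beta\le1/(2\eps)$ and all $t$,
\[
\big|\E[r_t-r_{t-1}\mid r_0,\dots,r_{t-1}]\big|\le\beta\,\E[(r_t-r_{t-1})^2\mid r_0,\dots,r_{t-1}].
\]
Then an honest party in $\Ptrip$ loses at most $(1+\beta K)\eps$ in expectation and at most $K$ in the worst case.
\end{proposition}

\smallskip{\em Message length and Bitcoin compatibility.}
We count messages and not bits.
Our keys have $O(m^2\log((T+1)|\mathcal R|))$ bits.
An implementation would naturally use pseudorandom functions as keys and post only hashes of the reports until a party complains.
We have not analyzed this computational variant.
The contract also has to evaluate keys on reports, and we do not claim that it can be written in Bitcoin Script.

\smallskip{\em Delays and noise.}
Assumption (A3) is an idealization.
It fixes the rate during the installments, and it forces a party to decide whether to call before seeing any of the increment on which a wager would be placed.
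It also gives both parties exactly the same rate, as with a published reference index.
We leave open whether the same trade-off holds with confirmation delays or with noisy private observations.

\section{Conclusion}

When two synchronous parties observe the same small-step martingale rate, a fiat loan needs neither an arbiter nor an oracle.
For rates of constant variance and $\eps\le K\le1$, the optimal cost is $\Theta(1/(K\eps))$ messages.
Margin calls attain this bound when the worst-case loss must be as small as the expected loss.
When it may be larger, secret tripwires attain the bound by letting the contract use the steps in which the parties said nothing.

\begin{thebibliography}{99}
\bibitem{AtomicLoans} M.~Black, T.~Liu, and T.~Cai. Atomic loans: Cryptocurrency debt instruments. arXiv:1901.05117, 2019.
\bibitem{Cleve} R.~Cleve. Limits on the security of coin flips when half the processors are faulty. In \emph{STOC}, 1986.
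\bibitem{CI} R.~Cleve and R.~Impagliazzo. Martingales, collective coin flipping and discrete control processes. Manuscript, 1993.
\bibitem{FLM} M.~J. Fischer, N.~A. Lynch, and M.~Merritt. Easy impossibility proofs for distributed consensus problems. \emph{Distributed Computing}, 1(1), 1986.
\bibitem{Goharshady} A.~K. Goharshady. Irrationality, extortion, or trusted third-parties: Why it is impossible to buy and sell physical goods securely on the blockchain. In \emph{IEEE Blockchain}, 2021.
\bibitem{GM} G.~Goren and Y.~Moses. Silence. arXiv:1805.07954, 2018.
\bibitem{HT} D.~G. Horvitz and D.~J. Thompson. A generalization of sampling without replacement from a finite universe. \emph{Journal of the American Statistical Association}, 47, 1952.
\bibitem{HVY} P.~Hub\'a\v{c}ek, J.~V\'aclavek, and M.~Yeo. Foundations of fiat-denominated loans collateralized by cryptocurrencies. arXiv:2510.25878, 2025.
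\bibitem{Lamport} L.~Lamport. Using time instead of timeout for fault-tolerant distributed systems. \emph{ACM TOPLAS}, 6(2), 1984.
\bibitem{Liu} J.~A. Liu. Atomic swaptions: Cryptocurrency derivatives. arXiv:1807.08644, 2018.
\bibitem{MNS} T.~Moran, M.~Naor, and G.~Segev. An optimally fair coin toss. In \emph{TCC}, 2009.
\bibitem{Wrapless} Rarimo Protocol. Wrapless: The trustless lending protocol on top of Bitcoin. arXiv:2507.06064, 2025.
\bibitem{Rivest} R.~L. Rivest. Electronic lottery tickets as micropayments. In \emph{Financial Cryptography}, 1997.
\bibitem{Rainbow} D.~Robinson. Rainbow Network: An off-chain non-custodial synthetics exchange. Ethereum Research forum, topic 5190, 2019.
\bibitem{SL} T.~Sandholm and V.~Lesser. Equilibrium analysis of the possibilities of unenforced exchange in multiagent systems. In \emph{IJCAI}, 1995.
\bibitem{Schwartzbach} N.~I. Schwartzbach. An incentive-compatible smart contract for decentralized commerce. arXiv:2008.10326, 2020.
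\bibitem{Stable} Stable Channels: Peer-to-peer dollar balances on Lightning. Delving Bitcoin forum, topic 875, 2024.
\bibitem{WC} M.~N. Wegman and J.~L. Carter. New hash functions and their use in authentication and set equality. \emph{Journal of Computer and System Sciences}, 22(3), 1981.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first bound the payouts.
We then analyze the cheater's report and the true report separately.

\begin{lemma}\label{lem:range}
Every credit satisfies $|Y|\le W/2$.
After a default or a dispute, $|x-v_0|\le W$.
\end{lemma}
\begin{proof}
The sum~\eqref{eq:credit} has at most $k-d$ terms.
At most one has coefficient $1-m$, and the others have coefficient $1$.
Hence $|Y|\le(k-d)\eps+(m-1)\eps\le2(m-1)\eps$.
In a dispute between reports with $k$ and $k'$ ticks,
\[
|x-v_0|\le d\eps+(k-d)\eps+(k'-d)\eps+2(m-1)\eps\le4(m-1)\eps .
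\]
For defaults, the bound holds by definition.
\end{proof}

An agreement changes the balance by at most $m\eps\le K$, and $W\le K$.
Since $v_0\in(a,b)$, the deposits cover every payout.

Now fix an honest party and a cheater.
The honest party calls a checkpoint by the $m$-th tick of each epoch and in step $\theta$, so $c\le\theta$.
Every epoch starts with $v_0=r_{t_0}$.
By (A2), the increments of the true report are at most $\eps$ in absolute value, so the contract accepts it.
The honest party never defaults, because it would have called earlier at any of its own tripwires.

At a checkpoint, let $\rho$ be the true report and $\rho'$ the cheater's report.
Let $S^*$ be the honest party's tripwires and $S$ the cheater's.
If both reports of epoch $j$ are posted, let $Z_j=Y(\rho',d,S^*)$, where $d$ is the length of the common prefix of their ticks.
Otherwise let $Z_j=0$.
Put $Z=\sum_jZ_j$.
Equal reports give $Z_j=0$, so only the last epoch can contribute.

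\begin{lemma}\label{lem:fake}
$\E[Z]=0$, for any distribution of the rates satisfying (A2).
\end{lemma}
\begin{proof}
Fix $j$, the rates, the cheater's randomness, and the honest keys of all other epochs.
Until both reports of epoch $j$ are posted, say in step $u$, the honest key of that epoch stays hidden.
Up to this point, the execution depends on it only through membership tests of at most $m$ real histories.
Each tested history either is a history of $\rho$ or ends with a tick in step $u$.

Consider a history $w'_i$ of $\rho'$ with $i>d$.
It is not a history of $\rho$, by the definition of $d$.
It does not end in step $u$, since reported ticks precede $u$.
Thus it has not been tested.

Now evaluate~\eqref{eq:credit} by testing $w'_{d+1},w'_{d+2},\dots$ in order, stopping at the first tripwire.
Fewer than $2m$ distinct points are tested in total.
Each new test therefore succeeds with probability $1/m$, given all earlier results.
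Those results determine whether the test is made and which increment it multiplies.
So every term has conditional mean zero, and $\E[Z_j]=0$.
There are at most $T$ epochs.
\end{proof}

Let $\sigma$ be the first tick whose history is a tripwire of the cheater and at which no checkpoint takes place.
Let $\sigma'$ be the next step that is a tick or has a checkpoint.
If there is no such $\sigma$, set $\sigma=\sigma'=c$.
If $\sigma<c$, the contract closes at the end of the epoch containing $\sigma$.
Indeed, the cheater defaults if it posts the true report or no report, and any other report leads to a default or a dispute.

Consider the filtration generated by the rates so far together with all randomness of both parties.
In it, $\sigma\le\sigma'\le c$ are bounded stopping times, and under (A1) the rate is a martingale.
Define
\[
M=(r_{\sigma'}-r_c)-m\,(r_{\sigma'}-r_\sigma)+Z .
\]
Optional stopping and \Cref{lem:fake} give $\E[M]=0$.
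Let $F$ be the event that the cheater commits a fault, as defined before \Cref{thm:spe}.

\begin{lemma}\label{lem:true}
If the lender is honest, then $G_L\ge M-\eps\one_F$.
If the borrower is honest, then $G_B\ge-M-\eps\one_F$.
\end{lemma}
\begin{proof}
If the contract closes during creation or repayment, then $\sigma=c$ and $Z=0$.
So $M=0$, and \Cref{obs:install} gives the claim.

Otherwise it closes by a default or a dispute, and $F$ occurs.
Let $h=d$ in a dispute and $h=0$ in a default, and put
\[
\hat x=v_h+Y(\rho,h,S)+Z .
\]
In a dispute, $x=\hat x$.
In a default, $|\hat x-v_0|\le W$ by \Cref{lem:range}.
In both cases, $x\ge\hat x$ if the lender is honest, and $x\le\hat x$ if the borrower is honest.

None of the true histories $w_1,\dots,w_h$ lies in $S$.
For $h=0$ this is vacuous.
In a dispute, these histories also belong to the cheater's report, and the cheater did not default.
Hence the index $\tau$ in $Y(\rho,h,S)$ is the first index of the whole true report with $w_\tau\in S$.
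If $\tau<\infty$, then $\sigma=t_\tau$ and $r_{\sigma'}=v_{\tau+1}$.
If $\tau=\infty$, then $\sigma=\sigma'=c$ and $r_c=v_{k+1}$.
In both cases, \eqref{eq:telescope} yields
\[
\hat x-r_c=M-(v_{h+1}-v_h),\qquad\text{where }|v_{h+1}-v_h|\le\eps .
\]
Finally, an honest lender has $D\le1$, so $G_L\ge x-r_c$.
An honest borrower has $D\ge1$, so $G_B\ge r_c-x$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:upper}]
If both parties are honest, every checkpoint ends in agreement, and the loan is repaid or liquidated in step $\theta$ at the true rate.
This gives the first condition of \Cref{def:secure}.
No coins are destroyed, since $X_L=-X_B$.

\Cref{lem:true} and $\E[M]=0$ bound the expected loss by $\eps$.
The loss during creation or repayment is at most $\eps$.
After a default or a dispute, it is at most
\[
|x-v_0|+|r_c-v_0|\le W+m\eps=(5m-4)\eps\le K .
\]

It remains to count the messages of an honest execution.
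Every checkpoint before $\theta$ occurs at a tick, so the total number of ticks is the variable $\nu$ of \Cref{obs:ticks}.
Each tick is a tripwire of at least one party with conditional probability at most $2/m$.
At most $\nu/m$ epochs reach their $m$-th tick.
Including step $\theta$, the expected number of checkpoints is at most
\[
1+\frac{3\,\E[\nu]}{m}\le1+\frac{12V}{m\eps^2}\le1+\frac{120\,V}{K\eps}.
\]
Each checkpoint uses four messages.
Creation and repayment use at most $4J+4\le8/\eps+8$ messages together.
\end{proof}

\section{Proof of Theorem~\ref{thm:spe}}\label{app:spe}

\begin{proof}
With an honest arbiter, the game is zero-sum.
An honest party is never the first to commit a fault, so it keeps its own bond and receives the other one on the event $F$.
By \Cref{lem:true}, its expected payoff against any strategy is at least
\[
-\eps\Pr[F]+2\eps\Pr[F]=\eps\Pr[F].
\]
The deviating party therefore gets at most $-\eps\Pr[F]$, whereas honest play gives it $0$.
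This proves the claims about Nash equilibrium and strict unprofitability.
It also shows that each honest strategy guarantees the value $0$ of the game.

To obtain an SPE, consider the maximal subgames that honest play reaches with probability zero.
They are pairwise disjoint.
In each of them, replace the profile by an SPE of that subgame, which exists because the game is finite and has perfect recall.
This does not change the outcome distribution.
In each replaced subgame, a party now guarantees its value of that subgame, which is at least what it guaranteed there before.
Hence both modified strategies still guarantee $0$ in the whole game, and they form a Nash equilibrium.
A Nash equilibrium induces a Nash equilibrium in every subgame that it reaches with positive probability.
Every other subgame lies within a replaced one.
So the modified profile is an SPE.

Finally, the arbiter controls only the bonds.
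A corrupt arbiter therefore adds at most $2\eps$ to the losses in \Cref{thm:upper}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Both parts of the proof use executions in which some fiat transfers are \emph{discarded}.
This means that the sender's program continues as if it had paid, while the receiver's program is told nothing.
Either party can produce this situation alone, by withholding its own payments and hiding incoming payments from its program.
While it does so, real fiat can flow only from the honest party to the cheater.

\begin{proof}[Proof of \Cref{lem:fork}]
Let $\omega$ denote all randomness of the protocol.
We compare three executions with the same $\omega$: the honest execution on $r$, the honest execution on $r'$, and a hybrid execution $H$.
In $H$, the lender's program is given $r$, the borrower's program is given $r'$, and all fiat transfers after step $s$ are discarded.
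With $X_L$, $X_B$, and $c$ taken from $H$, put
\[
g_L=X_L-r_c,\qquad g_B=X_B+r'_c,\qquad A=\{r_t>r'_t\}.
\]
Then $g_L+g_B\le r'_c-r_c$.
On $A$ we have $s<t\le\min\{\theta(r),\theta(r')\}$, so the net fiat transferred by the end of step $s$ is $1$.

\smallskip{\em Worst-case bounds.}
When the real rates are $r$, a cheating borrower can sample $r'$ step by step and produce $H$.
On $A$, the real net transfer then satisfies $D\ge1$, so $G_L\le g_L$.
Likewise, when the real rates are $r'$, a cheating lender can sample $r$ and produce $H$, with $G_B\le g_B$ on $A$.
By security, $g_L\ge-K$ and $g_B\ge-K$ almost surely on $A$.

\smallskip{\em Two selective attacks.}
Let $I$ be the set of steps strictly between $s$ and $t$.
Let $E_B\subseteq A$ be the event that $A$ occurs and the following both hold:
\begin{itemize}
\item in the honest execution on $r$, the borrower's program sends nothing during $I$;
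\item it also sends nothing during $I$ when rerun on $r'$ with the same randomness and the same incoming messages.
\end{itemize}
Consider a borrower who faces the real rates $r$, samples $r'$, and behaves honestly until step $t$ begins.
It can then decide whether $E_B$ holds.
If not, it stays honest, and $G_L=0$.
If so, it switches to the rerun program and discards all further transfers.
On $E_B$, induction over the turns shows that $H$ and the honest execution on $r$ contain the same messages before step $t$.
Here we use that the honest execution moves no fiat during $I$.
So the attack produces exactly $H$ on $E_B$, and $c\ge t$ there.
Security gives $\E[g_L;E_B]\ge-\eps$.

Define $E_L\subseteq A$ in the same way for a lender who faces the real rates $r'$ and reruns its program on $r$.
Then $c\ge t$ on $E_L$, and $\E[g_B;E_L]\ge-\eps$.

\smallskip{\em Adding the attacks.}
Let $U=E_B\cup E_L$.
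The worst-case bounds give
\[
g_L\one_{E_B}+g_B\one_{E_L}
=(g_L+g_B)\one_U-g_L\one_{U\setminus E_B}-g_B\one_{U\setminus E_L}
\le(r'_c-r_c)\one_U+K\one_{E_B\triangle E_L}.
\]
Both $r$ and $r'$ are martingales in the filtration generated by $\omega$ and the two paths.
The event $U$ is determined at step $t$, and $c$ is a bounded stopping time with $c\ge t$ on $U$.
Taking expectations and applying optional stopping, we get
\begin{equation}\label{eq:sum}
\E[r_t-r'_t;U]\le2\eps+K\Pr[E_B\triangle E_L].
\end{equation}

Let $Q$ be the event that neither of the two honest executions contains a message during $I$.
On $Q$, the contract receives the same inputs in both executions before step $t$, and so it produces the same outputs.
Each rerun then coincides with that party's run in the other honest execution.
Hence $A\cap Q\subseteq E_B\cap E_L$.

Since $t\le e(r)$ and $t\le e(r')$, the complement of $Q$ has probability at most $2\pi$.
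Exchanging $r$ and $r'$ preserves the joint distribution, $t$, and $Q$.
It maps $A$ to the disjoint event $\{r_t<r'_t\}$.
Thus $\Pr[A\setminus Q]\le\pi$ and $\E[r_t-r'_t;A]=\frac12\E|r_t-r'_t|$.
It follows that
\[
\Pr[E_B\triangle E_L]\le\pi
\qquad\text{and}\qquad
\E[r_t-r'_t;U]\ge\tfrac12\E|r_t-r'_t|-\Gamma\pi .
\]
Substituting these into~\eqref{eq:sum} proves the first claim.

With a public schedule, either cheater can decide $Q$ from the two paths and the beacon.
Let both cheaters switch exactly on $A\cap Q$.
The symmetric difference in~\eqref{eq:sum} is then empty, and the term with $K$ disappears.
\end{proof}

\begin{lemma}\label{lem:fiat}
Under (A1) and (A3), every $(\eps,K)$-secure protocol has $N\ge1/(8\eps)$.
\end{lemma}
\begin{proof}
Let $E$ be the event that, in step $0$ of an honest execution, the lender makes a single transfer of at least $4\eps$.
On $E$, let $D_0$ be the net amount transferred before the first such transfer.
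Let $H$ be the execution in which this transfer and all later ones are discarded, with both programs given the real rates.

A cheating borrower produces $H$ by keeping that transfer and discarding from then on.
This gives $G_L\le X_L-(D_0+4\eps)r_c$ on $E$.
A cheating lender produces the same $H$ by withholding the transfer and discarding from then on.
This gives $G_B\le X_B+D_0r_c$ on $E$.
Outside $E$, both cheaters behave honestly.
Adding the two security guarantees, and using that $E$ is determined in step $0$, we get
\[
-2\eps\le-4\eps\,\E[r_c;E]=-4\eps\Pr[E].
\]
So $\Pr[E]\le1/2$.
Outside $E$, the lender needs at least $1/(4\eps)$ transfers to deliver the principal.
\end{proof}

\begin{proof}[Proof of \Cref{thm:lower}]
By \Cref{lem:fiat}, it suffices to prove the terms involving $V$.
Let $\delta=512\kappa\eps$ and $n=\lceil\Lambda/\delta^2\rceil$.
Set $s_0=0$.
Let $s_{j+1}$ be the first step $u\in(s_j,\theta]$ with $|r_u-r_{s_j}|\ge\delta$, or $\theta$ if there is none.
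Let $\mu$ be the number of indices $j$ for which there is such a step.
By (A2), $|r_u-r_{s_j}|\le2\delta$ for $s_j\le u\le s_{j+1}$.

\smallskip{\em Counting the windows.}
Orthogonality of increments gives $V\le4\delta^2\E[\mu]+\delta^2$.
Applied from step $s_n$ on, it also gives
\[
\delta^2\,\E[(\mu-n)^+]\le\E[(r_\theta-r_{s_n})^2;\mu\ge n]\le\Lambda\Pr[\mu\ge n].
\]
Hence $\E[(\mu-n)^+]\le n\Pr[\mu\ge n]\le\E[\min\{\mu,n\}]$, and so
\begin{equation}\label{eq:windows}
\E[\min\{\mu,n\}]\ge\tfrac12\E[\mu]\ge\frac{V}{8\delta^2}-\frac18 .
\end{equation}

\smallskip{\em One window.}
Let $q_j=\Pr[\mu\ge j]$.
Fix $j$ and apply \Cref{lem:fork} with $s=s_j$, $e=s_{j+1}$, and $\Gamma=4\delta$.
Write $\pi_j$ for the corresponding probability of a message.
Let $\phi$ be the conditional probability of $\mu\ge j+1$ given the rates up to $s_j$.
It vanishes unless $\mu\ge j$, so $\phi^2\ge2\phi-\one[\mu\ge j]$.
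Therefore both $r$ and $r'$ have $\mu\ge j+1$ with probability $\E[\phi^2]\ge2q_{j+1}-q_j$.
In that event, one of the two paths is at distance at least $\delta$ from $r_s$ in step $t$.

The product $(r_u-r_s)(r'_u-r_s)$ is a martingale from step $s$ on, because the two continuations are conditionally independent.
Hence
\[
\E[(r_t-r'_t)^2]=\E[(r_t-r_s)^2]+\E[(r'_t-r_s)^2]\ge\delta^2(2q_{j+1}-q_j).
\]
Since $(r_t-r'_t)^2\le4\delta\,|r_t-r'_t|$, \Cref{lem:fork} yields
\begin{equation}\label{eq:onewindow}
\frac\delta8\,(2q_{j+1}-q_j)\le2\eps+(K+4\delta)\,\pi_j .
\end{equation}

\smallskip{\em Summing over the windows.}
The windows are disjoint, so $\sum_j\pi_j\le N$.
Moreover,
\[
\sum_{j=0}^{n-1}(2q_{j+1}-q_j)\ge\sum_{j=1}^nq_j-1=\E[\min\{\mu,n\}]-1 .
\]
The choice of $\delta$ gives $2\eps n\le2\eps\kappa V/\delta^2+2\eps\le V/(256\delta)+\delta/256$.
Summing~\eqref{eq:onewindow} over $0\le j<n$ and using~\eqref{eq:windows}, we obtain
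\[
(K+4\delta)N\ge\frac{V}{64\delta}-\frac{9\delta}{64}-\frac{V}{256\delta}-\frac{\delta}{256}
=\frac{3V-37\delta^2}{256\,\delta}.
\]
If $V\ge37\delta^2$, this implies
\begin{equation}\label{eq:final}
N\ge\frac{V}{128\,\delta\,(K+4\delta)} .
\end{equation}
If $V<37\delta^2$, then~\eqref{eq:final} follows from $N\ge1$.
As $K\ge\eps$ and $\kappa\ge1$, we have $\delta(K+4\delta)=O(\kappa^2K\eps)$, which proves the first claim.
With a public schedule, the same argument applies with $K$ replaced by $0$ in~\eqref{eq:onewindow}.
It gives $N\ge V/(512\delta^2)=\Omega(V/(\kappa^2\eps^2))$.
\end{proof}

\section{Proof of Proposition~\ref{prop:drift}}\label{app:drift}

\begin{proof}
The worst-case bound and \Cref{lem:fake,lem:true} do not use (A1).
It therefore suffices to show that $|\E[M]|\le\beta K\eps$.
If $m=1$, then $\sigma=c$ and $M=0$, so suppose that $m\ge2$.

Let $u_0=\sigma$.
Let $u_{i+1}$ be the first tick after $u_i$, or $c$ if there is no such tick before $c$.
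Then $u_1=\sigma'$.
Also $u_{m-1}=c$, because the epoch containing $\sigma$ is the last one and has at most $m$ ticks.

Fix $i$, write $u=u_i$ and $u'=u_{i+1}$, and let $q=\E\sum_{u<t\le u'}(r_t-r_{t-1})^2$.
We have $|r_{u'}-r_u|\le\eps$, and $|r_{t-1}-r_u|\le\eps/2$ for $u<t\le u'$.
The assumption on the drift thus gives
\[
\eps^2\ge\E[(r_{u'}-r_u)^2]
=q+2\,\E\sum_{u<t\le u'}(r_{t-1}-r_u)(r_t-r_{t-1})
\ge(1-\beta\eps)\,q\ge\frac q2 .
\]
Hence $|\E[r_{u'}-r_u]|\le\beta q\le2\beta\eps^2$.
In $M-Z$, the increment from $u_0$ to $u_1$ has coefficient $-m$, and the other $m-2$ increments have coefficient $-1$.
Therefore $|\E[M]|\le(2m-2)\cdot2\beta\eps^2=\beta W\eps\le\beta K\eps$.
\end{proof}

\end{document}
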